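# Cut time below the pendulum period on solvable three-dimensional Lie groups with positive determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a regular solvable three-dimensional Lie group $G(\theta)$, Da Silva, Quispe Tusco, Grama and Novaes bounded the sub-Riemannian cut time by the period of a perturbed pendulum, and asked when the bound is attained. We treat all regular groups with $\det\theta>0$. We prove that every periodic geodesic loses optimality strictly before one period, and we give a smaller explicit bound. We then obtain the complete optimal synthesis from the identity to the nilradical, the plane containing the previously known Maxwell points. Its cut points form two analytic curves, reached by pairs of geodesics which no symmetry of the pendulum exchanges. Finally, we classify the geodesics that are optimal for all time.

## 1 Introduction

Cut times of left-invariant problems on three-dimensional Lie groups are usually found through symmetries. A reflection of the Hamiltonian system produces Maxwell points, and one then proves that no geodesic loses optimality earlier. This was done for $\mathrm{SE}(2)$ in [9, 10], for $\mathrm{SH}(2)$ in [5], and for the affine-additive group in [4]. The Riemannian group Sol was treated in [6]. On a general contact three-manifold, the cut locus near the initial point is described by the expansions of [1, 8].

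Da Silva, Quispe Tusco, Grama and Novaes [7] considered the groups $G(\theta)=\mathbb R\times_\rho\mathbb R^2$, where $\rho_z=e^{z\theta}$ and $\det\theta\cdot\operatorname{tr}\theta\neq0$. There the vertical system is a perturbed pendulum with a Klein four-group $\mathcal K$ of symmetries. They proved that the Maxwell times of $\mathcal K$ are multiples of the period $\tau$ of the pendulum, and deduced that $t_{\rm cut}\le\tau$. They left open when equality holds.

We improve this theorem for every regular group with $\det\theta>0$, whether the eigenvalues are real or complex. First, $t_{\rm cut}<\tau$ whenever $\tau$ is finite, and the cut time is bounded on the set of periodic geodesics although $\tau$ is not (Theorem 4.2). Second, we find all minimizers from the identity to the nilradical (Theorem 4.5). This gives the exact length at which an arc centred at a turning point stops being optimal. The loss occurs strictly before both the first conjugate time and the first Maxwell time of $\mathcal K$ (Corollary 4.6). Third, the equality $t_{\rm cut}=\tau$ holds along a whole pendulum trajectory exactly for two equilibria and for a family parametrized by a compact interval (Theorem 4.7).

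For $\mathrm{SE}(2)$, the cut time of the rotating pendulum comes from an additional reflection [9, 10]. That reflection is lost when $\operatorname{tr}\theta\ne0$, so we study the wave front in the nilradical directly. The main step is to show that, before one period, all its singularities are folds. That a minimizer cannot end at a fold is a known principle [3], and we prove the case we need. The reduction to one degree of freedom and the logarithmic shortcut in Lemma 4.1 are also standard; see [11] for their versions in Sol.

Section 2 fixes the notation. Section 3 studies the pendulum and the singularities of the front. Section 4 contains the results on optimality, and Section 5 states what remains open.

## 2 Preliminaries

### 2.1 The groups and their geodesics

The product of $G(\theta)$ is $(z_1,w_1)(z_2,w_2)=(z_1+z_2,\,w_1+\rho_{z_1}w_2)$. The identity is $e=(0,0)$ and the nilradical is $N=\{z=0\}$. We call $z$ the *height*. The sub-Riemannian structure has the orthonormal frame $(1,0)$, $(0,\rho_z\eta)$, where $\eta$ and $\theta\eta$ are independent. Up to isometry and scaling, every left-invariant contact structure has this form [7, Lemma 2.3]. We use $(\eta,\theta\eta)$ as the standard basis of $\mathbb R^2$, with the corresponding dot product and orientation.

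Put $\sigma=\operatorname{tr}\theta$ and $\delta=\det\theta$. The map $(z,w)\mapsto(-z,w)$ is an isometric isomorphism from $G(\theta)$ to $G(-\theta)$. Hence we assume throughout that
$$\sigma>0,\qquad\delta>0 .$$
Both eigenvalues of $\theta$ then have positive real part.

Write $s=\sin\varphi$ and $c=\cos\varphi$. By [7, Proposition 2.5], the unit speed geodesics from $e$ are the solutions of
$$\dot\varphi=r,\qquad \dot r=c(\sigma r-\delta s),\qquad \dot z=c,\qquad \dot w=s\rho_z\eta, \tag{2.1}$$
with initial covector $\lambda=(\varphi(0),r(0))\in C=\mathbb S^1\times\mathbb R$. A geodesic is *periodic* if $(\varphi,r)$ is nonconstant and periodic, and $\tau(\lambda)$ is then the least period. Otherwise $\tau(\lambda)=+\infty$. The cut time $t_{\rm cut}(\lambda)$ is the supremum of the $T$ for which the geodesic minimizes on $[0,T]$.

We use the following standard facts about complete analytic contact structures [2, Chapters 3, 4, 8]:

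- Closed balls are compact, and minimizers exist and are arcs of geodesics.
- Short arcs of geodesics minimize.
- A minimizer has no conjugate point before its endpoint.
- If two distinct minimizers have the same endpoints, neither can be prolonged as a minimizer.

### 2.2 First integrals

Let $p=(s(0),r(0))$ and $f(x)=p\cdot\rho_x\eta$. By Cayley–Hamilton, $f''=\sigma f'-\delta f$. The pairs $(s,r)$ and $(f(z),f'(z))$ solve the same linear initial value problem, so
$$s=f(z),\qquad r=f'(z),\qquad P:=(s,r)=\rho_z^{\top}p .$$
With $E(t)=\int_0^ts^2$, integration of (2.1) gives
$$p\cdot w=E,\qquad p\cdot\theta w=c(0)-c,\qquad p\cdot\theta^2w=\int_0^t sf''(z)=\sigma(c(0)-c)-\delta E. \tag{2.2}$$
Where $c\neq0$ we define
$$\Gamma=r\tan\varphi+\sigma c+\delta E,\qquad\text{so that}\qquad \dot\Gamma=r^2/c^2. \tag{2.3}$$

## 3 The Vertical Part of the Hamiltonian System

### 3.1 Turning times

A *turning time* is a zero of $c$. For $\kappa\in\mathbb R$, let $\lambda_\kappa(t)$ be the pendulum trajectory with $\lambda_\kappa(0)=(\pi/2,\kappa)$, and let $g_\kappa$ be its geodesic. By uniqueness, $\varphi(-t)=\pi-\varphi(t)$. Thus $z$ is even and $w$ is odd along $g_\kappa$.

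The isometric automorphism $\iota(z,w)=(z,-w)$ acts on $C$ by $\lambda\mapsto-\lambda$. So every geodesic with a turning time is *congruent* to some $g_\kappa$, that is, equal to it up to a time shift, a left translation and possibly $\iota$.

For $\kappa\ne0$, let $h(\kappa)\in(0,\infty]$ be the first positive turning time of $g_\kappa$. Then $\kappa c<0$ on $(0,h(\kappa))$. We have $g_0(t)=(0,t\eta)$, and we set $h(0)=\infty$. The next lemma adds estimates to the phase portrait of [7, Proposition 3.1(b)].

**3.1 Lemma.** *There is $\kappa_*\ge2\sigma$ such that $h(\kappa)<\infty$ if and only if $\kappa\notin[0,\kappa_*]$. For these $\kappa$, the geodesic $g_\kappa$ has period $2h(\kappa)$, and*
$$\kappa r>0,\qquad |\varphi(h(\kappa))-\pi/2|=\pi,\qquad \max z-\min z\le\pi/\sqrt\delta .$$
*Every periodic geodesic is congruent to one of these. Moreover, $h(\kappa)\to0$ as $|\kappa|\to\infty$, and $|r|\ge\sigma(1-s)$ when $\kappa<0$.*

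**Proof.** The function $\mathcal E=r^2-\delta c^2$ satisfies $\dot{\mathcal E}=2\sigma r^2c$. Hence a periodic geodesic has turning times, and it is congruent to some $g_\kappa$ with $h(\kappa)<\infty$.

Let $\kappa<0$. On $(0,h)$ we have $c>0$, so $\mathcal E\ge\kappa^2$ and $r\le\kappa$. Thus $\varphi$ decreases to $-\pi/2$ in time $h\le\pi/|\kappa|$. Since $\frac d{dt}\sqrt{\mathcal E}\ge\sigma|r|c=-\sigma\dot s$, we get $|r|\ge|\kappa|+\sigma(1-s)$. Also $z(h)=\int_0^hc\le\int_0^h|r|/\sqrt\delta=\pi/\sqrt\delta$. Reflection at the turning times gives the period $2h$.

Seen from time $h$, this geodesic is congruent to $g_{m(\kappa)}$, where $m(\kappa)=|r(h)|\ge|\kappa|+2\sigma$. The map $m$ is continuous. It is injective, since $\kappa$ is recovered at the preceding turning time. So it is a decreasing homeomorphism from $(-\infty,0)$ onto an interval $(\kappa_*,\infty)$ with $\kappa_*\ge 2\sigma$.

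Conversely, if $\kappa>0$ and $h(\kappa)<\infty$, then $z$ has a nondegenerate minimum at time $-h(\kappa)$. Hence $\kappa$ lies in the image of $m$. $\square$

### 3.2 The front of the symmetric arcs

Let $A(\kappa,T)$ be the arc $g_\kappa|_{[-T,T]}$, translated so that it starts at $e$. Its length is $2T$ and its endpoint is $(0,W(\kappa,T))$, where
$$W(\kappa,t)=2\rho_{-z(t)}w(t).$$
We write $-A(\kappa,T)$ for its image under $\iota$, which ends at $(0,-W(\kappa,T))$.

In the rest of this section, all quantities are taken along $g_\kappa$ and regarded as functions of $(\kappa,t)$. Put
$$\chi=\kappa^2-\sigma\kappa+\delta,\qquad \psi=\partial_\kappa\varphi,\qquad\zeta=\partial_\kappa z,\qquad y=1-\chi\zeta .$$
From (2.1) and (2.2), for $t>0$,
$$P\cdot W=2E>0,\qquad P\cdot\theta W=-2c,\qquad \partial_tW=2s\eta-c\,\theta W,\qquad P\cdot\partial_tW=2. \tag{3.1}$$
The derivative in $\kappa$ is governed by a single scalar function.

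**3.2 Lemma.** *We have*
$$\chi c\psi=\kappa s-ry,\quad \chi\dot\psi=\kappa r-(\sigma r-\delta s)y,\quad \dot y=\chi s\psi,\quad \chi\,\partial_\kappa E=\kappa E+cy. \tag{3.2}$$
*If $t>0$ and $\kappa r>0$ on $[0,t]$, then $\psi(t)>0$. Furthermore, there is an analytic function $J(\kappa,t)$, vanishing at $t=0$, such that*
$$\partial_\kappa W=2e^{-\sigma z}J\,(-r,s),\qquad \partial_\kappa P\cdot\partial_\kappa W=2yJ, \tag{3.3}$$
$$\chi^2J=y\Gamma-\kappa/c\quad(\text{where }c\ne0),\qquad \dot Jy-J\dot y=\psi^2. \tag{3.4}$$

**Proof.** Here $p=(1,\kappa)$. Let $q=\partial_\kappa p=(0,1)$ and $f_1(x)=q\cdot\rho_x\eta$. Then $\chi q=\kappa p-\theta^\top p$, so $\chi f_1=\kappa f-f'$. Differentiating $s=f(z)$, $r=f'(z)$ and $\dot z=c$ in $\kappa$ gives
$$c\psi=f_1(z)+r\zeta,\qquad\dot\psi=f_1'(z)+f''(z)\zeta,\qquad\dot\zeta=-s\psi .$$
These imply the first three identities in (3.2). By Abel's formula for the Wronskian, they also give
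$$r\dot\psi-\dot r\psi=f'f_1'-f''f_1=\kappa e^{\sigma z}.$$
So $\psi/r$ has the sign of $\kappa$ as long as $r\ne0$, which proves the claim on $\psi$.

The function $p\cdot\partial_\kappa w+c\zeta$ has zero time derivative, so it vanishes. By (2.2), $\partial_\kappa E=q\cdot w-c\zeta$ and $\chi\,q\cdot w=\kappa E+c$. This gives the last identity in (3.2).

It also follows that $V=\partial_\kappa w-\zeta\theta w$ is orthogonal to $p$. Define $J$ by $V=J\,(-\kappa,1)$. Then $q\cdot V=J$ and $p\cdot\theta V=-\chi J$. We obtain (3.3) from
$$\partial_\kappa W=2\rho_{-z}V,\qquad \rho_{-z}(-\kappa,1)=e^{-\sigma z}(-r,s),\qquad \partial_\kappa P=\rho_z^\top(q+\zeta\theta^\top p).$$

Next put $B=\sigma c+\delta E=-p\cdot\theta^2w$. Differentiating $p\cdot\theta w=-c$ in $\kappa$ gives $p\cdot\theta V=s\psi-q\cdot\theta w+\zeta B$. Since $\chi\,q\cdot\theta w=B-\kappa c$,
$$\chi^2J=yB-\chi s\psi-\kappa c=y\Gamma-\kappa/c .$$
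Where $\chi cy\neq0$, (2.3) and (3.2) now give
$$\chi^2\frac d{dt}\frac Jy=\frac{(\kappa s-ry)^2}{c^2y^2}=\frac{\chi^2\psi^2}{y^2}.$$
By analyticity, the second identity in (3.4) holds everywhere. $\square$

### 3.3 The zeros of $J$

We first locate the zeros of $J$ along a single geodesic.

**3.3 Lemma.** *On $(0,h(\kappa))$, either $J(\kappa,\cdot)$ is positive, or it has exactly one zero $T$, where it changes sign from positive to negative. In the second case, $\kappa\neq0$ and $\chi>0$, and there are times $0<t_1<t_2<T$ such that:*

- *$t_1$ is the first zero of $s$, and $\kappa r>0$ on $[0,t_1]$;*
- *$y(t_2)=0$, and $y<0$ on $(t_2,h(\kappa))$.*

**Proof.** As long as $y>0$, we have $J=y\int_0^t\psi^2/y^2>0$. This settles the case $\kappa=0$, where (3.2) gives $y=\cosh(\sqrt\delta\,t)$, and the case $\chi=0$, where $y=1$.

Let $\kappa\chi\ne0$. By (3.2),
$$F:=\frac y{\kappa c}\qquad\text{satisfies}\qquad\dot F=\tan^2\varphi . \tag{3.5}$$
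So $y$ has at most one zero $t_2$ in $(0,h)$, and $y<0$ after it. At $t_2$ we have $\chi^2J=-\kappa/c>0$. After $t_2$, the quotient $J/y$ is strictly increasing. This proves the first assertion.

At a zero $T$ of $J$ we have $y\Gamma=\kappa/c<0$, so $\Gamma(T)>0$. Suppose that $\chi<0$. Then $\kappa$ lies between two positive eigenvalues $\alpha<\beta$ of $\theta$, and $f$ is a positive combination of $e^{\alpha x}$ and $e^{\beta x}$. So $f,f',f''>0$ and $c<0$. By (2.2), $\Gamma=rs/c-\int_0^tsf''(z)<0$, a contradiction. Hence $\chi>0$.

Finally, $\kappa r>0$ up to and including the first zero of $s$. For $\kappa<0$ this is Lemma 3.1. For $\kappa>0$, at a first zero of $r$ in that range we would have $s>0$, because $P\ne0$. Then $\dot r=-\delta sc>0$ there, which is impossible. In that range, therefore, $\psi\ge0$ and $\dot y\ge0$, so $y\ge1$. Thus $s$ vanishes before $t_2$. $\square$

The next result is the key to Section 4. It says that all the singularities just found are folds.

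**3.4 Proposition.** *If $0<T<h(\kappa)$ and $J(\kappa,T)=0$, then $\kappa\,\partial_\kappa J(\kappa,T)<0$.*

**Proof.** By Lemma 3.3, $\kappa\ne0$ and $\chi>0$. Define
$$D=\frac\chi\kappa\,\partial_\kappa,\qquad\Psi=D\varphi,\qquad j=-\frac y\kappa,\qquad\nu=1+\sigma j+\delta j^2 .$$
Then $F=-j/c$, and (3.2) becomes
$$c\Psi=s+rj,\qquad Dr=\dot\Psi=r+(\sigma r-\delta s)j,\qquad \frac{dj}{dt}=-s\Psi,\qquad DE=E-cj. \tag{3.6}$$
Set $U=j(\Psi^2-\nu)-Dj$ and $\Xi=U/c$.

*Step 1: it suffices to prove $\Xi(T)>0$.* Let $M=j\Gamma+1/c=-\chi^2J/\kappa$. From (3.6),
$$D\Gamma=\Gamma+\frac{r\Psi}{c^2}-\frac{\sigma+\delta j}{c},\qquad D\frac1c=\frac{s\Psi}{c^2}.$$
At $T$ we have $j\Gamma=-1/c$, and substitution gives $j\,DM=\Xi$. Since $J$ vanishes there, we also have $j\,DM=y\chi^3\kappa^{-3}\partial_\kappa J$. The claim follows from $y(T)<0$.

*Step 2: $\Xi(T)\ge\Xi(t_2)$.* By (3.6), $j\dot\Psi=c\Psi(1+\sigma j)-s\nu$. Applying $D$ to the first and third identities in (3.6), we obtain
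$$c\,D\Psi=s(\Psi^2-\nu)+c\Psi(2+\sigma j)+r\,Dj,\qquad\frac d{dt}Dj=-c\Psi^2-s\,D\Psi .$$
Therefore
$$\begin{aligned}\dot U&=c\Psi^2(3+2\sigma j)-s\Psi(\Psi^2-\nu)-s\Psi(2+\sigma j)+s\,D\Psi\\&=c\Psi^2(3+2\sigma j)-srU/c .\end{aligned}$$
Since $\dot c=-sr$, this means
$$\dot\Xi=\Psi^2(3+2\sigma j).$$
If $\kappa>0$, then $j\ge0$ on $[t_2,T]$. If $\kappa<0$, then $c>0$, $r<0$ and $\Psi<0$, by Lemmas 3.1 and 3.2. So $s+rj<0$, and the bound $|r|\ge\sigma(1-s)$ yields $j>s/|r|\ge-1/(2\sigma)$. In both cases $\dot\Xi\ge0$ on $[t_2,T]$.

*Step 3: passage from $t_2$ to $t_1$.* Let $\Theta=DF+(\tan^2\varphi-2)F$. By (3.5) and (3.6),
$$\dot\Theta=\frac{2s(s+rj)}{c^4}-\frac{2srj}{c^4}+\frac{s^4}{c^4}-\frac{2s^2}{c^2}=3\tan^4\varphi .$$
As $j(t_2)=0$, both $\Xi$ and $\Theta$ equal $-Dj/c$ at $t_2$. Hence $\Xi(t_2)\ge\Theta(t_1)$.

*Step 4: $\Theta(t_1)>0$.* Regard the simple zero $t_1$ of $s$ as a function of $\kappa$. Differentiating $s(t_1)=0$ gives $Dt_1=F(t_1)$. Since $\dot F(t_1)=0$, it follows that
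$$\Theta(t_1)=(D^2-2D)\,t_1 .$$
Let $R(x,\kappa)$ be the value of $r$ at the time in $[0,t_1]$ when $s=x$. Then $R=f'\circ f^{-1}$ is analytic and nonzero for $0\le x\le1$, and
$$t_1=\int_0^1\frac{dx}{|R|\sqrt{1-x^2}} .$$
Put $\xi=x/R$ and $n=1-\sigma\xi+\delta\xi^2$. We have $n>0$, because $R^2n=f'^2-ff''=\chi e^{\sigma z}$. Using (3.6) and $\partial_xR=(\sigma R-\delta x)/R$, we find that, at fixed $x$,
$$DR=Rn,\qquad D\xi=-\xi n .$$
Consequently
$$(D^2-2D)\frac1{|R|}=\frac{n(3-2\sigma\xi+3\delta\xi^2)}{|R|}=\frac{n(2n+1+\delta\xi^2)}{|R|}>0 .$$
Integration in $x$ completes the proof. $\square$

**3.5 Corollary.** *For $T>0$, the set $S_T=\{\kappa:\ T<h(\kappa),\ J(\kappa,T)>0\}$ is a bounded open interval containing $0$, and $S_T\subset S_t$ for $0<t<T$. The set of pairs $(\kappa,T)$ with $\kappa\in S_T$ is open.*

**Proof.** By Lemma 3.1, $T<h(\kappa)$ if and only if $|\varphi-\pi/2|<\pi$ on $[0,T]$, which is an open condition. Where $h$ is finite, $h'=-\psi(h)/r(h)$ has the sign of $-\kappa$. Hence $\{h>T\}$ is a bounded open interval containing $0$.

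We have $J(0,T)>0$. By Proposition 3.4, $J(\cdot,T)$ has at most one zero on each side of $0$ in this interval, and it changes sign there. So $S_T$ is an interval. The inclusion follows from Lemma 3.3. $\square$

## 4 Maxwell points and the loss of optimality

### 4.1 An upper bound smaller than the period

We use two constructions of shorter curves. The first applies to long arcs of bounded height.

**4.1 Lemma.** *For each $Z\ge0$, the minimizers with $\max z-\min z\le Z$ have bounded length.*

**Proof.** Such a minimizer from $e$, of length $L$, ends at $(z,w)$ with $|z|\le Z$ and $|w|=O(L)$. Write
$$(z,w)=(u,0)\,(0,\rho_{-u}w)\,(z-u,0).$$
Since $\rho_{-u}$ contracts exponentially, we can choose $u=O(\log(2+L))$ with $|\rho_{-u}w|\le1$. The triangle inequality gives $L=O(\log(2+L))$. $\square$

The second construction is a modification at a turning time. Take an arc of $g_\kappa$ with the time $0$ in its interior, and a small number $\mu$. If $\mu\ge0$, insert the constant control $(c,s)=(0,1)$ at time $0$, for a duration $\mu$. If $\mu<0$, delete the part of the control on $[\mu/2,-\mu/2]$.

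The length changes by $\mu$. Since $z$ is even, the heights along the rest of the arc are unchanged. The final value of $w$ changes by
$$\Sigma_\kappa(\mu)=\begin{cases}\mu\eta,&\mu\ge0,\\ 2w(\mu/2),&\mu<0.\end{cases}$$
As $w(t)=t\eta+O(t^3)$, this function is $C^2$ in $(\kappa,\mu)$ and equals $\mu\eta+O(\mu^3)$.

By congruence, the same modification can be made at a turning time $T_i$ of any geodesic. It changes $w$ by a $C^2$ function $\Sigma^i(\mu)$, with
$$\Sigma^i(\mu)=\mu\,s(T_i)\rho_{z(T_i)}\eta+O(\mu^3),\qquad p\cdot\Sigma^i(\mu)=\mu+O(\mu^3). \tag{4.1}$$

**4.2 Theorem.** *There is a constant $L_\theta$ such that, whenever $\tau(\lambda)<\infty$,*
$$t_{\rm cut}(\lambda)<\tau(\lambda)\qquad\text{and}\qquad t_{\rm cut}(\lambda)\le L_\theta .$$
*If moreover $\cos\varphi(0)\neq0$, let $T_1<T_2$ be the two turning times in $(0,\tau(\lambda))$. Then the equation*
$$\Big[r\tan\varphi+\sigma\cos\varphi\Big]_0^t+\delta\int_0^t\sin^2\varphi=0$$
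*has a unique root $t^*(\lambda)$ in $(T_2,\tau(\lambda))$, and $t_{\rm cut}(\lambda)\le t^*(\lambda)$.*

**Proof.** The uniform bound follows from Lemmas 3.1 and 4.1.

Assume $c(0)\ne0$. The equation reads $\Gamma(t)=\Gamma(0)$. By (2.3), $\Gamma-\Gamma(0)$ increases strictly on $(T_2,\tau]$, from $-\infty$ to $\delta E(\tau)>0$. So $t^*$ exists and is unique.

The vectors $\rho_{z(T_1)}\eta$ and $\rho_{z(T_2)}\eta$ are independent. Indeed, their products with $p$ are the numbers $s(T_i)$, which have opposite signs. Their products with $\theta^\top p$ are the numbers $r(T_i)$, which have the same sign.

Fix $T\in(t^*,\tau)$. For small $u$, choose $a(u)$ near $0$ and $b(u)$ near $T$ with $z(a)=u$ and $z(b)=z(T)+u$. By (4.1) and the inverse function theorem, there are $\mu_1,\mu_2=O(u)$ such that
$$w(b)-w(a)+\Sigma^1(\mu_1)+\Sigma^2(\mu_2)=\rho_uw(T). \tag{4.2}$$
Modify the arc over $[a,b]$ at $T_1$ and $T_2$ by these amounts, and translate it to start at $e$. The resulting curve ends at $(z(T),w(T))$. Taking the product of (4.2) with $p$, we see that its length $b-a+\mu_1+\mu_2$ equals $\Phi(u)+O(u^3)$, where
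$$\Phi(u)=\int_a^bc^2\,dt+p\cdot\rho_uw(T).$$
We have $a'=1/c(a)$ and $b'=1/c(b)$, so $\Phi'(u)=c(b)-c(a)+p\cdot\theta\rho_uw(T)$. By (2.2),
$$\Phi(0)=T,\qquad\Phi'(0)=0,\qquad\Phi''(0)=\Gamma(0)-\Gamma(T)<0 .$$
The new curve is therefore shorter than $T$ for small $u\neq0$. Hence $t_{\rm cut}\le t^*$.

Now assume $c(0)=0$. Take $T=\tau$, and take $u$ small with the sign of $z(\tau/2)$. Choose $a\in(0,\tau/2)$ with $z(a)=u$, and put $b=a+\tau$, $T_1=\tau/2$ and $T_2=\tau$. Then $w(b)-w(a)=w(\tau)$, and (4.2) again has a solution with $\mu_i=O(u)$. Since $a$ is of order $\sqrt{|u|}$, both modifications take place inside $[a,b]$. The new length is $\tau-\frac12\delta E(\tau)u^2+O(u^3)<\tau$. The set of minimizing times is closed, so $t_{\rm cut}<\tau$. $\square$

In particular, no arc in the Maxwell set of $\mathcal K$ is a minimizer.

### 4.2 Optimal synthesis to the nilradical

Write $d(w)$ for the distance from $e$ to $(0,w)$. We begin by restricting the candidates.

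**4.3 Lemma.** *Every minimizer from $e$ to a point of $N\setminus\{e\}$ is of the form $\pm A(\kappa,T)$ with $\kappa\in S_T$. Moreover, $d$ is strictly increasing along each ray from the origin.*

**Proof.** By Rolle's theorem, the minimizer has a turning time, so it is congruent to an arc of some $g_\kappa$. If $\kappa=0$, every time is a turning time. If $\kappa\neq0$, then $z$ is even, strictly monotone on $[0,h)$, and $2h$-periodic when $h<\infty$. By Theorem 4.2, the length of the arc is less than $2h$. Its endpoints have equal heights, so its midpoint is a turning time. Thus, after renaming $\kappa$, the minimizer is $\pm A(\kappa,T)$ with $T<h(\kappa)$.

Subarcs of minimizers minimize. By Lemma 3.3, it remains to show that $A(\kappa_0,T_0)$ does not minimize if $0<T_0<h(\kappa_0)$ and $J(\kappa_0,T_0)=0$.

By (3.1) and (3.3), $P\cdot dW=2\,dT$. Exterior differentiation gives $\partial_\kappa P\cdot\partial_TW=\partial_TP\cdot\partial_\kappa W$. At $(\kappa_0,T_0)$ we have $\partial_\kappa W=0$, and so
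$$\partial_\kappa P\cdot\partial_TW=0,\qquad\partial_\kappa P\cdot\rho_{-z}\eta=\kappa_0\zeta\ne0,\qquad\partial_\kappa P\cdot\partial_\kappa^2W=2y\,\partial_\kappa J\neq0. \tag{4.3}$$
Here $\zeta\ne0$ because $y<0$, and the last relation follows from (3.3) and Proposition 3.4. Since $\partial_TW\ne0$, the vectors $\partial_TW$ and $\rho_{-z}\eta$ are independent.

Put $W_0=W(\kappa_0,T_0)$ and $\kappa=\kappa_0+u$. The equation
$$W(\kappa,T)+\rho_{-z(\kappa,T)}\Sigma_\kappa(\mu)=W_0$$
then has a $C^2$ solution $T(u),\mu(u)$ through $(T_0,0)$, with $T'(0)=\mu'(0)=0$. The arc $A(\kappa,T)$, modified by $\mu$ at its midpoint, ends at $(0,W_0)$. By (4.1), its length is
$$2T+\mu=\Phi(u)+O(u^6),\qquad\text{where}\quad\Phi=2T+P\cdot(W_0-W).$$
Since $P\cdot dW=2\,dT$, we have $\Phi'=\frac{dP}{du}\cdot(W_0-W)$. With derivatives evaluated at $(\kappa_0,T_0)$,
$$\frac{dP}{du}=\partial_\kappa P+O(u),\qquad W-W_0=\tfrac12u^2\partial^2_\kappa W+(T-T_0)\partial_TW+O(u^3).$$
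By (4.3), $\Phi(u)=2T_0-\frac13y\,\partial_\kappa J\,u^3+O(u^4)$. For one sign of $u$ this gives a shorter curve, which proves the first assertion.

For $\kappa\in S_T$, the map $W$ is a local diffeomorphism at $(\kappa,T)$, by (3.1) and (3.3). So near the endpoint $w$ of a minimizer $A(\kappa,T)$, the length $2T$ is a smooth function of the endpoint, with gradient $P$. This function is at least $d$, with equality at $w$. Since $P\cdot w>0$, we get $d((1-u)w)<d(w)$ for small $u>0$. As $d$ is even, this holds at every $w\ne0$. Hence the minimum of $d$ on any segment of a ray is attained only at the inner end. $\square$

Next we show that the front $W(\cdot,T)$ and its negative can cross in only one way. Subscripts $a$ and $b$ denote values at $(a,T)$ and $(b,T)$.

**4.4 Lemma.** *Let $a<b$ in $S_T$ satisfy $W(a,T)+W(b,T)=0$. Then $\Omega:=s_ar_b-s_br_a<0$. The solution $(a,b)$ continues analytically to nearby $T$, and*
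$$\frac{da}{dT}=-\frac{e^{\sigma z_a}\big(1-\cos(\varphi_a+\varphi_b)\big)}{J_a\Omega},\qquad\frac{db}{dT}=\frac{e^{\sigma z_b}\big(1-\cos(\varphi_a+\varphi_b)\big)}{J_b\Omega}. \tag{4.4}$$

**Proof.** Suppose that $\Omega=0$, so $P_b=mP_a$ for some $m$. The first two identities in (3.1) give $m<0$ and $c_b=-mc_a$. Together with $s_b=ms_a$, this forces $m=-1$. Thus $\lambda_b(T)=-\lambda_a(T)$. By uniqueness, the same holds at time $0$, which is false. So $\Omega\ne0$.

By (3.3), the implicit function theorem now applies. Differentiate the equation in $T$, and take products with $P_a$ and $P_b$. This gives (4.4), since (3.1) yields
$$P_a\cdot\partial_TW_b=P_b\cdot\partial_TW_a=-2\cos(\varphi_a+\varphi_b).$$

Suppose that $\Omega>0$, and continue the solution to times $t<T$. The sign of $\Omega$ cannot change, and $a(t)<b(t)$ persists because $W\ne0$. By (4.4), the interval $[a(t),b(t)]$ shrinks as $t$ decreases. So it stays inside $[a,b]$, which lies in $S_t$ by Corollary 3.5. At any positive time, the monotone limit of the solution is again a solution to which the preceding argument applies. The solution therefore extends to all $t\in(0,T]$. This is impossible, because $W(\kappa,t)=2t\eta+O(t^2)$ uniformly for $\kappa\in[a,b]$. $\square$

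These two lemmas lead to the synthesis.

**4.5 Theorem.** *For each $T>0$ there is exactly one pair $\kappa_-(T)<\kappa_+(T)$ with the following properties:*

- *$W(\kappa_-,T)+W(\kappa_+,T)=0$;*
- *on $[\kappa_-,\kappa_+]$ we have $T<h(\kappa)$, and the polar angle of $W(\cdot,T)$ has positive derivative and total increment $\pi$.*

*Moreover:*

1. *The arc $A(\kappa,T)$ minimizes if and only if $\kappa_-(T)\le\kappa\le\kappa_+(T)$.*
2. *The functions $\kappa_\pm$ are analytic and solve (4.4). The function $\kappa_-$ is strictly increasing, $\kappa_+$ is strictly decreasing, and $\kappa_\pm(T)\to\pm\infty$ as $T\to0$.*
3. *The cut locus of $e$ meets $N$ exactly in the two disjoint analytic curves $T\mapsto(0,\pm W(\kappa_+(T),T))$, $T>0$. Each of their points is reached by exactly two minimizers. Every other point of $N\setminus\{e\}$ is reached by exactly one.*

**Proof.** Fix $T$. By (3.1) and (3.3), $\det(W,\partial_\kappa W)=4e^{-\sigma z}EJ$. So the second property says that $[\kappa_-,\kappa_+]\subset S_T$ and that the angle increases by $\pi$ on this interval.

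A continuous polar angle $\vartheta$ maps $S_T$ diffeomorphically onto an open interval $\mathcal A$. Put $\Lambda(\vartheta)=\log|W|$, so that $\Lambda'=\det(P,W)/(P\cdot W)$. On the interval $\mathcal A\cap(\mathcal A-\pi)$ define
$$Q(\vartheta)=\Lambda(\vartheta+\pi)-\Lambda(\vartheta).$$
The pairs in the statement correspond to the zeros of $Q$. At a zero, with parameters $a<b$, Lemma 4.4 gives
$$Q'=\frac{\Omega\,|W|^2}{4E_aE_b}<0 .$$
Thus $Q$ has at most one zero, and it is positive to the left of that zero and negative to the right.

The set of $\kappa$ for which $A(\kappa,T)$ minimizes is closed in $\mathbb R$ and contained in $S_T$. Its image $\mathcal A_0\subset\mathcal A$ is therefore compact. By Lemma 4.3 and the compactness of balls, each ray contains exactly one point with $d=2T$, and this point is the end of some minimizer $\pm A(\kappa,T)$. On the other hand, $d(\pm W(\kappa,T))\le2T$ for every $\kappa$. Hence $\mathcal A_0+\pi\mathbb Z=\mathbb R$, and
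$$\vartheta\in\mathcal A_0\iff\vartheta\text{ maximizes }\Lambda\text{ on }\mathcal A\cap(\vartheta+\pi\mathbb Z). \tag{4.5}$$

The sets $\mathcal A_0+n\pi$ form a locally finite cover of $\mathbb R$ by compact sets, so two of them meet. By (4.5), $\Lambda(\vartheta+n\pi)=\Lambda(\vartheta)$ for some $\vartheta$ and some $n\ge1$. Then $\sum_{i=0}^{n-1}Q(\vartheta+i\pi)=0$, so $Q$ has a zero $\vartheta_*$. The signs of $Q$, together with (4.5), give
$$\mathcal A_0=[\vartheta_*,\vartheta_*+\pi].$$
This proves the existence and uniqueness of $\kappa_\pm$, and item 1. It also gives the number of minimizers in item 3, since the midpoint covector of $\pm A(\kappa,T)$ determines both the sign and $\kappa$.

The two defining properties persist along the continuation in Lemma 4.4. By uniqueness, $\kappa_\pm$ are analytic and solve (4.4), so they are monotone. Short arcs of every $g_\kappa$ minimize, which gives the limits as $T\to0$. Being analytic and nonconstant, $\kappa_\pm$ are strictly monotone.

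If $\kappa_-(T)<\kappa<\kappa_+(T)$, then $A(\kappa,T)$ can be prolonged as a minimizer, so its endpoint is not a cut point. The endpoints for $\kappa=\kappa_\pm(T)$ have two minimizers, so they are cut points. The two curves are disjoint because $d=2T$ on them and $W\ne0$. $\square$

By item 2, the limits $k_\pm=\lim_{T\to\infty}\kappa_\pm(T)$ exist, and $k_-\le k_+$. For $\kappa\notin[k_-,k_+]$, let $T_\kappa$ be the unique time with $\kappa\in\{\kappa_-(T_\kappa),\kappa_+(T_\kappa)\}$.

**4.6 Corollary.** *Let $\kappa\notin[k_-,k_+]$ and $\lambda=\lambda_\kappa(-T_\kappa)$. Then*
$$t_{\rm cut}(\lambda)=2T_\kappa<\min\{\tau(\lambda),\,t_{\rm conj}(\lambda)\},$$
*where $t_{\rm conj}$ is the first conjugate time. Near the corresponding cut point, the cut locus is an analytic surface transversal to $N$. Along the same pendulum trajectory,*
$$t_{\rm cut}(\lambda_\kappa(-t))\ge t+T_\kappa\quad\text{if }|t|\le T_\kappa,\qquad t_{\rm cut}(\lambda_\kappa(-t))<t+T_\kappa\quad\text{if }t>T_\kappa .$$

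**Proof.** The arc $A(\kappa,T_\kappa)$ is one of two minimizers with the same endpoints, and $T_\kappa<h(\kappa)$. This gives the value of the cut time, its comparison with $\tau$, and the last two inequalities.

Parametrize nearby geodesic arcs from $e$ by their half-length $T$ and their midpoint covector $(\pi/2+m,\kappa)$. For $m=0$ the endpoint is $(0,W)$, and $W$ is a local diffeomorphism. The pendulum field at $(\pi/2,\kappa)$ is $\kappa\,\partial_\varphi$. So for $\kappa\neq0$, the derivative in $m$ of the final height $\int_{-T}^Tc$ is $2c(T)/\kappa\ne0$. For $\kappa=0$ it is the limit of this expression, namely $-2\sinh(\sqrt\delta\,T)/\sqrt\delta\neq0$. Hence the cut point is not conjugate along either minimizer.

Minimizers to nearby points are close to one of these two. The distance is therefore locally the minimum of two analytic functions, and the cut locus is locally the set where they agree. Along $N$, their gradients are $P_a$ and $-P_b$ up to a common sign, where $a=\kappa_-$ and $b=\kappa_+$. These differ because $\Omega\ne0$. $\square$

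### 4.3 Geodesics that never lose optimality

By Theorem 4.2, $t_{\rm cut}=\tau$ can hold only if both sides are infinite. It holds along an entire pendulum trajectory exactly when the geodesic is a *metric line*, meaning that it minimizes on every interval of $\mathbb R$. For the metric lines of $\mathrm{SE}(2)$, see [10, 12].

**4.7 Theorem.** *Up to congruence, the metric lines of $G(\theta)$ are the curves $t\mapsto(\pm t,0)$ and the geodesics $g_\kappa$ with $k_-\le\kappa\le k_+$. Moreover,*
$$0<k_-<k_+<\kappa_*,$$
*and $[k_-,k_+]$ contains the real eigenvalues of $\theta$.*

**Proof.** The curves $(\pm t,0)$ are lines because $|\dot z|\le1$ on every unit speed horizontal curve. They correspond to $p=0$.

Consider a geodesic with $p\ne0$ and no turning time. The function $f$ is unbounded on $[0,\infty)$, while $|f(z)|\le1$. So $z$ is monotone and bounded above, and hence bounded on a half-line. By Lemma 4.1, the geodesic is not a line.

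The remaining geodesics are congruent to the $g_\kappa$. By Theorem 4.5, $g_\kappa$ is a line if and only if $\kappa\in[k_-,k_+]$. For $\kappa\notin(0,\kappa_*)$, the height of $g_\kappa$ is bounded, by Lemma 3.1 and continuity in $\kappa$. Hence $[k_-,k_+]\subset(0,\kappa_*)$.

To prove $k_-\ne k_+$, let $k\in[k_-,k_+]$. By Lemma 4.1, $z\to-\infty$ along $g_k$. Uniformly for $\kappa$ near $k$, $f(x)$ decays exponentially as $x\to-\infty$. Choose $x_0$ with $|f|\le1/2$ on $(-\infty,x_0]$ for these $\kappa$. In a smaller neighbourhood of $k$, there is a common time at which $z<x_0$ and $\dot z<0$, and from then on $\dot z\le-\sqrt3/2$. So $1+c$ and $\dot w$ decay exponentially, uniformly in $\kappa$. It follows that
$$\rho_{-T}W(\kappa,T)=2\rho_{-(z+T)}w$$
converges uniformly near $k$ to a continuous function $W_\infty(\kappa)$. This limit is nonzero, since $p\cdot w=E$ is positive and increasing.

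Letting $T\to\infty$ in the equation for $\kappa_\pm(T)$, we obtain
$$W_\infty(k_-)+W_\infty(k_+)=0 .$$
Therefore $k_-\ne k_+$.

Finally, let $\kappa$ be a real eigenvalue of $\theta$, so that $f(x)=e^{\kappa x}$. Consider the map
$$(z,w)\mapsto(X,Y)=(\kappa\,p\cdot w,\ e^{\kappa z})$$
into the hyperbolic plane with metric $(dX^2+dY^2)/(\kappa Y)^2$. It preserves the length of horizontal curves. By (2.2), it sends $g_\kappa$ to the half-circle $(-c,s)$, which is a hyperbolic line. Hence $g_\kappa$ is a metric line. $\square$

## 5 Conclusion and future work

On a regular group with $\det\theta>0$, a finite period is never the cut time. Corollary 4.6 also shows that the cut time cannot be recovered as the minimum of the first conjugate time and the first Maxwell time of $\mathcal K$. On the nilradical it is determined instead by the equation $W(\kappa_-,T)+W(\kappa_+,T)=0$.

We have not determined the cut locus away from a neighbourhood of the cut points in $N$, nor the exact cut time of a general covector, and we have not considered $\det\theta<0$. We expect the two surfaces of Corollary 4.6 to extend to the whole cut locus, each bounded by a curve of conjugate points. A proof along the present lines would need a version of Proposition 3.4 for arcs that are not centred at a turning time.

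## References

1. A. Agrachev, *Exponential mappings for contact sub-Riemannian structures*, J. Dynam. Control Systems 2 (1996).
2. A. Agrachev, D. Barilari, U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*, Cambridge University Press, 2019.
3. D. Barilari, U. Boscain, G. Charlot, R. Neel, *On the heat diffusion for generic Riemannian and sub-Riemannian structures*, Int. Math. Res. Not. (2017).
4. E. Bubani, I. D. Platis, G. I. Simantiras, D. Tsolis, *Sub-Riemannian geodesics in the affine-additive group*, arXiv:2610.03305.
5. Y. A. Butt, Yu. L. Sachkov, A. I. Bhatti, *Cut locus and optimal synthesis in sub-Riemannian problem on the Lie group SH(2)*, arXiv:1507.02719.
6. M. P. Coiculescu, R. E. Schwartz, *The spheres of Sol*, Geom. Topol. 26 (2022).
7. A. Da Silva, M. Quispe Tusco, L. Grama, D. D. Novaes, *Maxwell strata in the sub-Riemannian problem on solvable, nonnilpotent regular three-dimensional Lie groups*, arXiv:2602.17782.
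8. El-H. Ch. El-Alaoui, J.-P. Gauthier, I. Kupka, *Small sub-Riemannian balls on $\mathbb R^3$*, J. Dynam. Control Systems 2 (1996).
9. I. Moiseev, Yu. L. Sachkov, *Maxwell strata in sub-Riemannian problem on the group of motions of a plane*, ESAIM Control Optim. Calc. Var. 16 (2010).
10. Yu. L. Sachkov, *Conjugate and cut time in the sub-Riemannian problem on the group of motions of a plane*, ESAIM Control Optim. Calc. Var. 16 (2010), 1018–1039.
11. M. Troyanov, *The choreography of geodesics in SOL*, arXiv:2601.03726.
12. Y. Wang, S. Ku, A. Bravo-Doddoli, *Metric lines in the special Euclidean group on the plane*, arXiv:2408.13873.
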